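\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Polynomial-Time Joint Channel and Data Estimation Approaching the Capacity of Large Single-User Rayleigh Block-Fading MIMO Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the complexity of approaching the capacity of the single-user multiple-input multiple-output (MIMO) channel with independent Rayleigh block fading, $N$ receive antennas, coherence time $T$, and no channel state information. A layered modulation is introduced for which the nonlinear estimator needed in successive decoding has a closed form. Three results are proved. First, the mutual information of any isotropic input with $J$ patterns of singular values, such as unitary space-time modulation, is achieved within $\epsilon$ with complexity polynomial in $N$, $T$, $J$, the peak power, and $1/\epsilon$. Second, at any fixed signal-to-noise ratio (SNR), the capacity is achieved within any fixed gap with complexity polynomial in $T$, provided that $N=O(T^{b})$ for some $b<2$. This gap refers to the total rate, not to the rate per antenna. Third, for fixed SNR, fixed $\epsilon$, $N=O(T)$, and large $T$, a gap of $\epsilon T$ is achieved with $O(T^{3})$ arithmetic operations per fading block. When the numbers of antennas are proportional to $T$, any fixed fraction of the capacity below one is thus achieved at the order of cost of linear channel estimation. The codes are designed offline, and the cost of their design is not bounded.
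\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{ultiple}-input multiple-output (MIMO) channels with perfect channel state information (CSI) at the receiver do not force a choice between rate and complexity. Linear minimum mean-squared error (LMMSE) filtering with successive decoding achieves their capacity~\cite{VG97}. The situation is different when the receiver has no CSI. Marzetta and Hochwald~\cite{MH99} proved that an optimal input for Rayleigh block fading is the product of a diagonal matrix and an isotropic unitary matrix. Unitary space-time modulation (USTM)~\cite{HM00} is the simplest input of this form, and the capacity has been analyzed at high signal-to-noise ratio (SNR) in \cite{ZT02,YDR13}. The entries of such inputs are dependent over both space and time, so that they cannot be detected in the usual symbol-wise manner.

For a fixed system size, one can approach the capacity by quantizing the input and using multilevel coding~\cite{IH77}. However, a constellation that carries $R$ nats per channel use over a coherence time $T$ has at least $\mathrm{e}^{TR}$ points. When the numbers of antennas are proportional to $T$, exhaustive demodulation is therefore exponential in $T^{2}$. Structured constellations and reduced-complexity detectors have been developed for more than two decades~\cite{JH03,GD09,Ngo20,Shigenaga26}, without a guarantee of approaching the capacity in this regime.

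The practical alternative is to estimate the channel. Pilot-based schemes were analyzed in \cite{HH03}. Takeuchi, Vehkaper\"a, Tanaka, and M\"uller~\cite{TVTM} used the successive decoding strategy of \cite{LC07} and the replica method to predict that refining the channel estimates with decoded data removes much of the training overhead in MIMO code-division multiple-access (CDMA) systems. They treated large MIMO channels without spreading in \cite{TMVT}. These works identify two obstacles to reaching the capacity. One is that the optimal channel estimator is nonlinear, because the received signals of the symbols not yet decoded also carry information about the channel. They replace it by an LMMSE estimator, which yields only a lower bound. The other is that the capacity may require the dependent inputs of \cite{MH99}. Whether a receiver of acceptable complexity can realize optimal joint channel and data estimation is left unresolved.

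The goal of this paper is to remove both obstacles for the single-user channel without spreading. The idea is to change what is decoded in each stage. The log-likelihood of the channel depends on the received signal linearly through one Hermitian matrix $B$, which is a function of the input. Instead of revealing the input one symbol period after another, we let the layers reveal increasingly accurate Gaussian observations of $B$. The decoded layers and the whole received block then combine by a matrix addition, and the optimal estimator only modifies the eigenvalues of the sum.

Table~\ref{table} lists the results. To the best of our knowledge, no scheme of polynomial complexity was previously known to approach the capacity, or the mutual information of USTM, at a fixed SNR when the numbers of antennas are proportional to $T$. The proofs do not use the replica method. They require joint modulation over the transmit antennas, and thus do not cover independent users or a prescribed symbol alphabet. The complexity bounds concern encoding and decoding, not the offline design of the code.

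\begin{table}[t]
\caption{Results for $N$ receive antennas and coherence time $T$. Rates are in nats per channel use.}
\label{table}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & rate & conditions & cost\\
\hline
Proposition~\ref{prop1} & mutual information $-\epsilon$ & isotropic input, $J$ patterns & polynomial in $N$, $T$, $J$, peak power, $1/\epsilon$\\
\hline
Proposition~\ref{prop2} & capacity $-\epsilon$ & fixed SNR and $\epsilon$, $N=O(T^{b})$, $b<2$ & polynomial in $T$\\
\hline
Proposition~\ref{prop3} & capacity $-\epsilon T$ & fixed SNR and $\epsilon$, $N=O(T)$, large $T$ & $O(T^{3})$ arithmetic operations per block\\
\hline
\end{tabular}
\end{table}

Several ingredients are known. Gradual Gaussian observation is the incremental channel of \cite{GSV05}, and is equivalent to Eldan's stochastic localization~\cite{Eldan13,EM22}. It was turned into a sampling algorithm in \cite{EMS22}, and discrete versions based on linear tilts appear in \cite{CE22}. Our modulators are samplers of this kind, driven by coded data instead of noise. Many weak layers with successive decoding were used for linear Gaussian channels in \cite{CLC05}. The Harish-Chandra--Itzykson--Zuber (HCIZ) formula~\cite{HC57,IZ80} gives the unitary integrals that we need. The output density of USTM was found in closed form in \cite{HaM02}, and the computability of such integrals was studied in \cite{LV20}. Matrix denoising by eigenvalue shrinkage was analyzed in \cite{BABP16}. The component codes are polar codes~\cite{Arikan09,MHU16}. What is new is the use of localization in the variable $B$ as a modulation, which keeps the receiver's posterior distribution explicit, together with the analysis of its rate and complexity.

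The rest of the paper proceeds as follows. Section~\ref{sec_model} defines the channel, and Section~\ref{sec_scheme} defines two layered modulations with their estimators. The main results are stated in Section~\ref{sec_main} and deduced from four lemmas. Section~\ref{sec_conc} gives conclusions. The lemmas are proved in the appendices.

\subsection{Notation}
Information is measured in nats, and $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence. We write $\|\cdot\|$, $\|\cdot\|_{\op}$, and $\|\cdot\|_{1}$ for the Frobenius, operator, and trace norms, and $\|Z\|_{L^2}=(\E\|Z\|^{2})^{1/2}$. The $T\times T$ Hermitian matrices form a real Euclidean space of dimension $d=T^{2}$ with $\ip{Z}{B}=\Tr(ZB)$. Let $E_{1},\ldots,E_{d}$ be its orthonormal basis consisting of $e_{i}e_{i}^{H}$, $(e_{i}e_{k}^{H}+e_{k}e_{i}^{H})/\sqrt{2}$, and $\mathrm{i}(e_{i}e_{k}^{H}-e_{k}e_{i}^{H})/\sqrt{2}$ for $i<k$. We extend it by $E_{k+d}=E_{k}$. Note that $|\ip{B}{E_{k}}|\leq1$ for $0\preceq B\preceq I$. A Hermitian matrix is called standard Gaussian if its coordinates are independent $\mathcal{N}(0,1)$ variables.

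A real function $f$ acts on a Hermitian matrix through its eigenvalues. We use the standard fact that $\|f(Z)-f(Z')\|\leq L\|Z-Z'\|$ when $f$ is $L$-Lipschitz on an interval containing both spectra.

\section{Block-Fading MIMO Channel}\label{sec_model}
The transmitter has $M$ antennas and the receiver has $N$ antennas. In a fading block of $T$ symbol periods, the input $X\in\mathbb{C}^{M\times T}$ produces the output
\begin{equation}
Y=HX+W\in\mathbb{C}^{N\times T}.
\end{equation}
The entries of $H$ and $W$ are independent $\mathcal{CN}(0,1)$ variables. They are drawn anew in every block and are unknown at both ends. Every codeword of $n$ blocks must have energy at most $nTP$, where $P>0$ is the SNR. Error probabilities are averaged over a uniform message. The capacity is
\begin{equation}
C=\frac{1}{T}\sup_{\E\|X\|^{2}\leq TP}I(X;Y)\leq N\ln(1+P).
\end{equation}

Define
\begin{equation}
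\Sigma=I+X^{H}X,\qquad B=B(X)=I-\Sigma^{-1},\qquad A=Y^{H}Y.
\end{equation}
Given $X$, the output has the law of $V\Sigma^{1/2}$, where $V\in\mathbb{C}^{N\times T}$ has independent $\mathcal{CN}(0,1)$ entries. Only $X^{H}X$ matters, so we assume $M\leq T$ without loss of generality. The channel density is
\begin{equation}\label{likelihood}
p(Y|B)=\pi^{-NT}\mathrm{e}^{-\Tr A}\det(I-B)^{N}\mathrm{e}^{\ip{A}{B}}.
\end{equation}

A \emph{pattern} is a vector $g$ with $g_{1}\geq\cdots\geq g_{T}\geq0$ and $g_{i}=0$ for $i>M$. It defines the input $X^{H}X=U\mathrm{diag}(g)U^{H}$ with a Haar-distributed unitary $U$. Then $B=U\Lambda U^{H}$ with $\Lambda=\mathrm{diag}(g_{i}/(1+g_{i}))$. The energy of this input is $\sum_{i}g_{i}$, and we denote its mutual information by $\psi(g)$. USTM is the pattern $g_{1}=\cdots=g_{M}=TP/M$.

An \emph{isotropic input with $J$ patterns} is a mixture of $J$ such inputs, with matrices $\Lambda_{j}$ and weights $w_{j}$. We write $\mu$ for its law of $B$ and $I_{\mu}$ for its mutual information per block. Its \emph{peak parameter} is any $\gamma$ such that all entries of its patterns are at most $\gamma-2$. The Gaussian bound on the output entropy gives $I_{\mu}\leq NT\ln\gamma$.

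A code is specified by stored tables, which contain the patterns, the dithers, and the parameters of the component codes. The encoding and decoding algorithms are the same for all system sizes. The \emph{complexity} of a code is the maximum of its number of blocks, the size of its tables, and the number of bit operations used to encode and decode a message. The decoder may read $Y$ to any precision, at the cost of the bits that it reads. Proposition~\ref{prop3} instead counts real arithmetic operations and table look-ups, with the usual charge of $O(T^{3})$ for a Hermitian eigendecomposition.

\section{Joint Channel and Data Estimation}\label{sec_scheme}
\subsection{Successive Decoding of Layers}
\begin{definition}[Layered modulation]\label{def_layer}
Let $\xi=(\xi_{1},\ldots,\xi_{K})$ be uniform on $\{\pm1\}^{K}$, and let $\omega$ be an independent random variable known at both ends. A layered modulation consists of an input $X(\xi,\omega)$ and of finite-valued soft outputs $r_{k}=r_{k}(Y,\xi_{1},\ldots,\xi_{k-1},\omega)$. Its sum rate is $\mathcal{R}=\sum_{k=1}^{K}I(\xi_{k};r_{k})$ nats per block.
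\end{definition}

Each layer is protected by its own binary code across fading blocks, and the layers are decoded in the order $k=1,\ldots,K$. The problem is to make $\mathcal{R}$ close to $I_{\mu}$ while keeping $X$ and $r_{k}$ easy to compute. For $a\in\{0,1\}$, define
\begin{equation}\label{tilt}
\mu^{a}_{Z,u}(dB)=\frac{1}{\Psi_{a}(Z,u)}\det(I-B)^{aN}\mathrm{e}^{\ip{Z}{B}-u\|B\|^{2}/2}\mu(dB),
\end{equation}
where $\Psi_{a}$ is the normalizing constant. The mean of (\ref{tilt}) is $m_{a}(Z,u)=\nabla_{Z}\ln\Psi_{a}(Z,u)$.

Suppose that $Z=uB+\sqrt{u}\,\Gamma$ is observed, with $\Gamma$ standard Gaussian. The posterior law of $B$ given $Z$ is $\mu^{0}_{Z,u}$. By (\ref{likelihood}), its posterior law given both $Z$ and $Y$ is $\mu^{1}_{Z+A,u}$. Both are explicit because of the HCIZ formula~\cite{HC57,IZ80}: if $Z$ has distinct eigenvalues $z_{i}$ and $\Lambda$ has distinct eigenvalues $\lambda_{i}$, then
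\begin{equation}\label{HCIZ}
\mathcal{I}(z,\lambda):=\E\,\mathrm{e}^{\ip{Z}{U\Lambda U^{H}}}
=\Bigl(\prod_{i=1}^{T-1}i!\Bigr)\frac{\det[\mathrm{e}^{z_{i}\lambda_{k}}]_{i,k}}{\prod_{i<k}(z_{i}-z_{k})(\lambda_{i}-\lambda_{k})}.
\end{equation}
The two modulators below generate the observations $Z$ first, from the data, and select $B$ last.

\begin{remark}
Since $\E[HX|Y,X]=YB$, the matrix $Ym_{1}(Z+A,u)$ is the minimum mean-squared error (MMSE) estimate of the noiseless signal $HX$ given $Y$ and $Z$. It averages over both the channel and the undecoded data, and uses all $T$ received vectors. In this sense $m_{1}$ is the optimal joint channel and data estimator.
\end{remark}

\subsection{Modulation Based on the Optimal Estimator}
Let $t$ and $1/\delta$ be positive integers. Put $K=dt/\delta^{2}$ and $t_{k}=\delta^{2}\lfloor k/d\rfloor$, so that $t_{K}=t$.

\begin{definition}\label{def_exact}
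The modulator starts from $Z_{0}=0$. For $k=1,\ldots,K$, it computes an approximation $\hat{m}_{k}$ of $\ip{m_{0}(Z_{k-1},t_{k-1})}{E_{k}}$ and sets
\begin{equation}\label{recursion}
Z_{k}=Z_{k-1}+(\delta\xi_{k}+\delta^{2}\hat{m}_{k})E_{k}.
\end{equation}
It then sends a matrix $X$ that satisfies $I+X^{H}X\preceq\gamma I$ and
\begin{equation}\label{rounding}
\|B(X)-Z_{K}/t\|\leq\min_{B\in\mathrm{supp}\,\mu}\|B-Z_{K}/t\|+t^{-1/2}.
\end{equation}
In layer $k$, the receiver reconstructs $Z_{k-1}$ and $\hat{m}_{k}$ from the decoded layers. It computes an approximation $\hat{m}_{k}'$ of $\ip{m_{1}(Z_{k-1}+A,t_{k-1})}{E_{k}}$ and outputs $r_{k}=\hat{m}_{k}'-\hat{m}_{k}$. Both approximations are computed deterministically, are multiples of $\delta^{2}$ in $[-1,1]$, and have errors at most $\delta^{2}$.
\end{definition}

\subsection{Modulation Based on Eigenvalue Shrinkage}
The second modulation is intended for large systems. It treats $d$ coordinates in parallel and evaluates no integral online. Suppose that $\mu$ has a single pattern. Then $\|B\|$ and $\det(I-B)$ are constant, so that (\ref{tilt}) depends on neither $a$ nor $u$. We write it as $\mu_{Z}$ and its mean as $m(Z)$.

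Let $S$ and $q$ be positive integers, and let $h=\kappa T$ with $0<\kappa<1$. The \emph{reference process} is
\begin{equation}\label{reference}
Z_{s}=shB+\sqrt{h}(\Gamma_{1}+\cdots+\Gamma_{s}),\qquad s=0,\ldots,S,
\end{equation}
where $B\sim\mu$, $Y\sim p(\cdot|B)$, and the $\Gamma_{s}$ are standard Gaussian, independent of each other and of $(B,Y)$.

The shared variable $\omega$ contains independent pairs $(\Theta_{s},B_{s}^{\circ})$ for $s=0,\ldots,S$. The matrix $\Theta_{s}$ is diagonal and is distributed as the decreasingly ordered eigenvalues of $Z_{s}$. Given $\Theta_{s}$, the matrix $B_{s}^{\circ}$ has law $\mu_{\Theta_{s}}$. Such a pair is obtained by simulating $(Z_{s},B)$ and expressing both matrices in a uniformly chosen ordered eigenbasis of $Z_{s}$. The variable $\omega$ also contains independent dithers $\upsilon_{s,i}$, uniform on $(0,1)$.

\begin{definition}\label{def_shrink}
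For $1\leq s\leq S$ and $1\leq i\leq d$, a group of $q$ layers determines an integer $\ell_{s,i}\in\{0,\ldots,2^{q}-1\}$. With $\Phi$ denoting the standard normal distribution function, put
\begin{equation}
\Xi_{s}=\sum_{i=1}^{d}\Phi^{-1}\bigl(2^{-q}(\ell_{s,i}+\upsilon_{s,i})\bigr)E_{i},
\end{equation}
which is standard Gaussian. Starting from $U_{0}=I$, the modulator computes
\begin{equation}\label{product}
\Theta_{s-1}+hB_{s-1}^{\circ}+\sqrt{h}\,\Xi_{s}=R_{s}\Theta_{s}'R_{s}^{H},\qquad U_{s}=U_{s-1}R_{s}.
\end{equation}
Here $\Theta_{s}'$ is diagonal and decreasing, and the unitary $R_{s}$ is a fixed measurable function of the matrix being diagonalized. The modulator sends $X=X^{\circ}U_{S}^{H}$, where $X^{\circ}$ is a stored matrix with $B(X^{\circ})=B_{S}^{\circ}$.

In stage $s$, the receiver reconstructs $U_{s-1}$ from the decoded stages and computes
\begin{equation}\label{shrink_output}
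\tilde{f}_{s-1}\bigl(\Theta_{s-1}+U_{s-1}^{H}AU_{s-1}\bigr)-f_{s-1}(\Theta_{s-1}),
\end{equation}
where $f_{s},\tilde{f}_{s}:\mathbb{R}\to[0,1]$ are stored piecewise linear functions. Let $r_{s,i}$ be the $i$th coordinate of (\ref{shrink_output}), rounded to a multiple of $1/T$. The soft output for a bit of $\ell_{s,i}$ consists of $r_{s,i}$ and the preceding bits of $\ell_{s,i}$.
\end{definition}

\section{Main Results}\label{sec_main}
\subsection{Isotropic Inputs}
The first result holds for every system size.

\begin{proposition}\label{prop1}
Let $\mu$ be an isotropic input with $J$ patterns, peak parameter $\gamma$, and mean energy at most $TP$. For every $\epsilon\in(0,1)$, there is a code with rate at least $I_{\mu}/T-\epsilon$ and error probability at most $\epsilon$ whose complexity is bounded by a universal polynomial in $N$, $T$, $J$, $\gamma$, and $1/\epsilon$.
\end{proposition}

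In particular, the mutual information of USTM is achieved within $\epsilon$ with complexity polynomial in $N$, $T$, $1+P$, and $1/\epsilon$. The proof uses two lemmas. The first one is the main step.

\begin{lemma}\label{lem_exact}
If $\eta:=12d^{2}t\delta\leq1/3$, the modulation in Definition~\ref{def_exact} satisfies
\begin{align}
\mathcal{R}&\geq I_{\mu}-2\eta(1+NT\ln\gamma)-5NT^{3/2}\gamma^{2}t^{-1/2},\label{rate_exact}\\
\E\|X\|^{2}&\leq\mathrm{e}^{2\eta}TP+5T^{3/2}\gamma^{2}t^{-1/2}\label{energy_exact}
\end{align}
for every input $\mu$ as in Proposition~\ref{prop1}. Its input and soft outputs can be computed with a number of bit operations polynomial in $N$, $T$, $J$, $\gamma$, $t$, $1/\delta$, and, for the soft outputs, $\|Y\|$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_exact}.
\end{IEEEproof}

\begin{lemma}\label{lem_code}
Consider a layered modulation with $K$ layers, sum rate $\mathcal{R}$, $\|X\|^{2}\leq\gamma T$, and $\E\|X\|^{2}\leq(1+\beta)TP$, where $\beta>0$. For every power of two $n\geq1/\beta$, polar codes of length $n$ on the layers, with suitable fixed dithers and values of $\omega$, give a code of at most $(1+3\beta)n$ blocks with
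\begin{equation}
\text{rate}\geq\frac{\mathcal{R}-c_{0}Kn^{-1/5}}{(1+3\beta)T},\qquad
\text{error probability}\leq\frac{K}{n}+\frac{\gamma^{2}}{n\beta^{2}P^{2}}.
\end{equation}
Here $c_{0}$ is a universal constant. The polar encoders and decoders use $O(Kn\ln n)$ arithmetic operations in total.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_code}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop1}]
If $P\leq\epsilon/N$, then $I_{\mu}/T\leq\epsilon$ and there is nothing to prove. Otherwise, put $\beta=\epsilon/(12N\ln\gamma)$. Choose $t$, and then $1/\delta$, so large that the loss in (\ref{rate_exact}) is at most $\epsilon T/4$ and that (\ref{energy_exact}) is at most $(1+\beta)TP$. Next choose $n$ so large that $c_{0}Kn^{-1/5}\leq\epsilon T/4$ and that the error probability in Lemma~\ref{lem_code} is at most $\epsilon/3$. Polynomial values suffice for all three choices. Since $I_{\mu}/T\leq N\ln\gamma$, the rate is at least $I_{\mu}/T-3\epsilon/4$.

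It remains to count bit operations. The decoder declares an error if the received energy in the $n$ modulated blocks exceeds $3nNT\gamma/\epsilon$. This has probability at most $\epsilon/3$ by Markov's inequality. In all other cases $\|Y\|$ is polynomially bounded. Each $r_{k}$ takes $O(\delta^{-2})$ values. We design the polar codes for the joint laws of $(\xi_{k},r_{k})$ rounded to polynomially many bits, which changes rates and error probabilities by exponentially small amounts. The polar decoders then run in exact rational arithmetic on numbers of polynomial length.
\end{IEEEproof}

\subsection{Capacity}
An optimal input may use many patterns. However, the choice of the pattern carries little information, so that two patterns are almost sufficient. Define
\begin{equation}\label{Delta}
\Delta=6\left(\frac{MN\ln^{2}(1+P)}{T^{3}}\right)^{1/5}.
\end{equation}

\begin{lemma}\label{lem_pattern}
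For every $\bar{g}\geq9$, there are two patterns $g^{(1)},g^{(2)}$ with entries at most $\bar{g}$, and weights $w_{1},w_{2}$ giving mean energy at most $TP$, such that
\begin{equation}\label{two_patterns}
\frac{1}{T}\sum_{j=1}^{2}w_{j}\psi(g^{(j)})\geq C-\Delta-\frac{TP\ln(9\bar{g})+16N(1+P)}{\bar{g}}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_pattern}.
\end{IEEEproof}

\begin{proposition}\label{prop2}
Let $\epsilon\in(0,1)$.
\begin{enumerate}
\item For all $M\leq T$, $N$, and $P$, there is a code with rate at least $C-\Delta-\epsilon$ and error probability at most $\epsilon$ whose complexity is bounded by a universal polynomial in $N$, $T$, $1+P$, and $1/\epsilon$.
\item Fix $P$, $\alpha>0$, and $b<2$. For all $M\leq T$ and $N\leq\alpha T^{b}$, there is a code with rate at least $C-\epsilon$, error probability at most $\epsilon$, and complexity at most $cT^{c_{1}}$. The exponent $c_{1}$ is universal, and $c$ depends only on $P$, $\alpha$, $b$, and $\epsilon$.
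\end{enumerate}
\end{proposition}
\begin{IEEEproof}
A polynomial value of $\bar{g}$ makes the last term of (\ref{two_patterns}) at most $\epsilon/2$. Mutual information is concave in the input law, so the mixture of the two patterns has $I_{\mu}\geq\sum_{j}w_{j}\psi(g^{(j)})$. Proposition~\ref{prop1} gives the first statement.

Under the conditions of the second statement, $\Delta\leq6(\alpha T^{b-2}\ln^{2}(1+P))^{1/5}$. Hence the first statement, applied with $\epsilon/2$, covers all but finitely many triples $(M,N,T)$. For each remaining triple, some admissible input of finite support is within $\epsilon/2$ of the capacity~\cite[Ch.~7]{Gallager68}. Multiply it on the right by a Haar unitary. This gives an isotropic input with finitely many patterns, and by concavity does not decrease the mutual information. We apply Proposition~\ref{prop1} to it and absorb the finitely many resulting complexities into $c$.
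\end{IEEEproof}

\subsection{Large-System Limit}
The polynomials above have high degrees. The last result shows that cubic cost suffices when the gap is measured on the scale $T$. The key point is that the number of stages does not grow with the system size.

\begin{lemma}\label{lem_shrink}
Fix $\alpha>0$, $\gamma\geq2$, and $\epsilon>0$. There are $S$, $q$, $\kappa$, and $T_{0}$ with the following property. For $T\geq T_{0}$, $N\leq\alpha T$, and every pattern $g$ with entries at most $\gamma-2$, the functions in Definition~\ref{def_shrink} can be chosen so that $\mathcal{R}\geq\psi(g)-\epsilon T^{2}$. Their numbers of linear pieces are bounded in terms of $\alpha$, $\gamma$, and $\epsilon$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_shrink}.
\end{IEEEproof}

\begin{proposition}\label{prop3}
Fix $P$, $\alpha>0$, and $\epsilon\in(0,1)$. There are constants $c$ and $T_{0}$ such that the following holds for all $T\geq T_{0}$, $M\leq T$, and $N\leq\alpha T$. There is a code of at most $cT^{2}$ blocks, with rate at least $C-\epsilon T$ and error probability at most $\epsilon$, whose encoder and decoder use at most $cT^{3}$ real arithmetic operations per block.
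\end{proposition}
\begin{IEEEproof}
Choose a constant $\bar{g}$ that makes the last term of (\ref{two_patterns}) at most $\epsilon T/5$, and put $\gamma=\bar{g}+2$. Apply Lemma~\ref{lem_shrink} with $\epsilon/5$ to both patterns. Let $\omega$ select pattern $j$ with probability $w_{j}$, and append $j$ to every soft output. The result is a layered modulation with $K=SqT^{2}$ layers, mean energy at most $TP$, and $\mathcal{R}/T\geq C-\Delta-2\epsilon T/5$.

In Lemma~\ref{lem_code}, take a constant $\beta$ with $3\beta\alpha\ln(1+P)\leq\epsilon/5$, and take a power of two $n$ between $2K/\epsilon$ and $4K/\epsilon$. Since $\Delta\to0$ and $Kn^{-1/5}=o(T^{2})$, the rate and the error probability are as claimed for large $T$. Each block requires the computation of $A$, $O(S)$ eigendecompositions and matrix products, and $O(T^{2}\ln T)$ operations for the polar codes. The $2^{q}$ possible values of each coordinate of $\Xi_{s}$ are stored.
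\end{IEEEproof}

When $M$ and $N$ are proportional to $T$, the pilot-based bound of \cite{HH03} shows that $C$ grows linearly in $T$. Proposition~\ref{prop3} then achieves any fixed fraction of $C$ below one. In the same regime, a direct computation of one LMMSE channel estimate also takes on the order of $T^{3}$ operations.

\begin{remark}
Both modulators act on the matrix $B$ of all transmit antennas. If the antennas belong to independent users, $X^{H}X$ is a sum of the users' contributions but $B$ is not, and no user can run (\ref{recursion}) or (\ref{product}) alone. For this reason the results do not settle the corresponding question for the multiuser CDMA model of \cite{TVTM}.
\end{remark}

\section{Conclusions}\label{sec_conc}
We have shown that successive decoding with a closed-form nonlinear estimator approaches the no-CSI capacity of the single-user Rayleigh block-fading MIMO channel. At a fixed SNR, any fixed gap is achieved with polynomial complexity if $N=O(T^{b})$ with $b<2$. A gap of $\epsilon T$ is achieved with cubic cost per block if $N=O(T)$ and $T$ is large. No pilot symbols are used. Thus, the dependent entries of isotropic inputs and the nonlinearity of the optimal estimator do not force exponential complexity.

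The constants in the proofs are large, and we make no claim about performance at practical sizes. Efficient design of the patterns and the tables remains open, as does the case of independent users.

\appendices
\section{Proof of Lemma~\ref{lem_exact}}\label{app_exact}
\subsection{Pathwise Identities}
The assumption implies $\delta\leq1/4$ and $d\delta^{2}\leq1$. Put $x_{k}(B)=\ip{B}{E_{k}}-\hat{m}_{k}\in[-2,2]$, $F_{0}=1$, and
\begin{equation}
F_{k}(B)=\prod_{l=1}^{k}\exp\Bigl(\delta\xi_{l}x_{l}(B)-\frac{\delta^{2}}{2}x_{l}(B)^{2}\Bigr).
\end{equation}
We expand the squares and use (\ref{recursion}). Every complete cycle through the basis contributes $-\delta^{2}\|B\|^{2}/2$ to the quadratic part. Therefore
\begin{equation}\label{F_form}
\ln F_{k}(B)=\ip{Z_{k}}{B}-\frac{t_{k}}{2}\|B\|^{2}-v_{k}(B)+\text{const},\qquad 0\leq v_{k}(B)\leq\frac{d\delta^{2}}{2},
\end{equation}
where $v_{k}$ comes from the incomplete cycle and the constant does not depend on $B$.

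Let $p(Y)=\int p(Y|B)\mu(dB)$ and $\iota(B,Y)=\ln[p(Y|B)/p(Y)]$. Let $\nu_{k}$ and $\nu_{k}^{Y}$ be the probability measures proportional to $F_{k}\mu$ and $F_{k}\mathrm{e}^{\iota(\cdot,Y)}\mu$. By (\ref{likelihood}) and (\ref{F_form}), their densities with respect to $\mu^{0}_{Z_{k},t_{k}}$ and $\mu^{1}_{Z_{k}+A,t_{k}}$, respectively, differ from one by at most $\mathrm{e}^{d\delta^{2}/2}-1\leq d\delta^{2}$. Adding the approximation error $\delta^{2}$, we obtain
\begin{equation}\label{mean_error}
\Bigl|\int x_{k}\,d\nu_{k-1}\Bigr|\leq2d\delta^{2},\qquad
\Bigl|\int x_{k}\,d\nu_{k-1}^{Y}-r_{k}\Bigr|\leq2d\delta^{2}.
\end{equation}

On $[-1/2,1/2]$, the function $\ln(1+y)$ is $2$-Lipschitz and differs from $y-y^{2}/2$ by at most $|y|^{3}$. Hence $\ln(F_{k}/F_{k-1})$ differs from $\ln(1+\delta\xi_{k}x_{k})$ by at most $8\delta^{3}$. Integrating $F_{k}/F_{k-1}$ and using (\ref{mean_error}) yield
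\begin{equation}
\Bigl|\ln\int\frac{F_{k}}{F_{k-1}}d\nu_{k-1}\Bigr|\leq12d\delta^{3},\qquad
\Bigl|\ln\int\frac{F_{k}}{F_{k-1}}d\nu_{k-1}^{Y}-\ln(1+\delta\xi_{k}r_{k})\Bigr|\leq12d\delta^{3}.
\end{equation}
These integrals are ratios of consecutive normalizing constants, so their logarithms telescope. Since $12Kd\delta^{3}=\eta$, for every $\xi$, $B$, and $Y$ we have
\begin{align}
\Bigl|\ln F_{K}(B)-\sum_{k}\ln(1+\delta\xi_{k}x_{k}(B))\Bigr|&\leq\eta,\label{path1}\\
\Bigl|\ln\int F_{K}\,d\mu\Bigr|&\leq\eta,\label{path2}\\
\Bigl|\ln\int F_{K}\mathrm{e}^{\iota(\cdot,Y)}d\mu-\sum_{k}\ln(1+\delta\xi_{k}r_{k})\Bigr|&\leq\eta.\label{path3}
\end{align}
Inequalities (\ref{path2}) and (\ref{path3}), together with Jensen's inequality, give
\begin{equation}\label{jensen}
\sum_{k}\ln(1+\delta\xi_{k}r_{k})\geq\int\iota(B,Y)\nu_{K}(dB)-2\eta.
\end{equation}

\subsection{Rate and Energy}
For the analysis, draw an auxiliary matrix $B$ from $\nu_{K}$ given the uniform bits $\xi$, and call the joint law $Q$. Define also
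\begin{equation}
Q_{0}(\xi,dB)=\mu(dB)\prod_{k=1}^{K}\frac{1+\delta\xi_{k}x_{k}(B)}{2}.
\end{equation}
Since $\hat{m}_{k}$ depends only on $\xi_{1},\ldots,\xi_{k-1}$, this is a probability measure under which $B\sim\mu$ and $\E[\xi_{k}|B,\xi_{1},\ldots,\xi_{k-1}]=\delta x_{k}$. By (\ref{path1}) and (\ref{path2}),
\begin{equation}\label{ratio}
\mathrm{e}^{-2\eta}\leq dQ/dQ_{0}\leq\mathrm{e}^{2\eta}\leq2.
\end{equation}
We have $Z_{K}-tB=\delta\sum_{k}(\xi_{k}-\delta x_{k})E_{k}$. Under $Q_{0}$ this is a sum of martingale differences, so its mean squared norm is at most $K\delta^{2}=T^{2}t$. Let $\hat{B}=B(X)$ correspond to the transmitted input. From (\ref{rounding}) and (\ref{ratio}),
\begin{equation}\label{close}
\E_{Q}\|\hat{B}-B\|\leq2\E_{Q}\|Z_{K}/t-B\|+t^{-1/2}\leq5Tt^{-1/2}.
\end{equation}
The spectra of $B$ and $\hat{B}$ lie in $[0,1-1/\gamma]$, on which $(1-y)^{-1}$ is $\gamma^{2}$-Lipschitz. The corresponding energies therefore differ by at most $\sqrt{T}\gamma^{2}\|\hat{B}-B\|$. Combining this with (\ref{ratio}) and (\ref{close}) proves (\ref{energy_exact}).

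Represent the actual output as $Y=V(I-\hat{B})^{-1/2}$, and put $Y'=V(I-B)^{-1/2}$, with $V$ independent of $(\xi,B)$. As a function of $A$, the quantity $\iota(B,Y)$ has gradient $B-m_{1}(A,0)$, whose operator norm is at most one. Thus
\begin{equation}
|\iota(B,Y)-\iota(B,Y')|\leq\|Y^{H}Y-Y'^{H}Y'\|_{1}\leq\|Y-Y'\|(\|Y\|+\|Y'\|).
\end{equation}
The function $(1-y)^{-1/2}$ is $(\gamma^{3/2}/2)$-Lipschitz on the same interval, and $\E_{V}\|Y\|^{2},\E_{V}\|Y'\|^{2}\leq NT\gamma$. By the Cauchy--Schwarz inequality, the mean over $V$ of the right-hand side is at most $N\sqrt{T}\gamma^{2}\|\hat{B}-B\|$. Moreover, $\E_{V}\iota(B,Y')=D(p(\cdot|B)\|p)$ is nonnegative and has mean $I_{\mu}$ under $Q_{0}$. Hence
\begin{equation}\label{iota_bound}
\E\,\iota(B,Y)\geq\mathrm{e}^{-2\eta}I_{\mu}-5NT^{3/2}\gamma^{2}t^{-1/2}.
\end{equation}
Finally, $(1+\delta\xi_{k}r_{k})/2$ is a probability distribution in $\xi_{k}$ for every $r_{k}$. Gibbs' inequality gives $I(\xi_{k};r_{k})\geq\E\ln(1+\delta\xi_{k}r_{k})$. We sum over $k$ and use (\ref{jensen}), (\ref{iota_bound}), and $I_{\mu}\leq NT\ln\gamma$ to obtain (\ref{rate_exact}).

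\subsection{Computation}
In this subsection, ``poly'' refers to the parameters listed in the lemma. The matrices $Z_{k}$ have rational coordinates of polynomial length, and $\|Z_{k}\|\leq2K\delta$. The second derivative of $\ln\Psi_{a}$ along $E_{k}$ is a variance and lies in $[0,1]$. A finite difference with step $\delta^{2}/2$ thus approximates the required mean within $\delta^{2}/4$. It therefore suffices to evaluate
\begin{equation}\label{Psi_sum}
\Psi_{a}(Z,u)=\sum_{j=1}^{J}w_{j}\det(I-\Lambda_{j})^{aN}\mathrm{e}^{-u\|\Lambda_{j}\|^{2}/2}\,\mathcal{I}(z,\lambda^{(j)})
\end{equation}
with a relative error of $2^{-\mathrm{poly}}$, where $\lambda^{(j)}$ is the diagonal of $\Lambda_{j}$. The weights sum to one, and all other factors lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. Hence polynomially many bits of the weights are enough.

By the definition of $\mathcal{I}$ as an expectation,
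\begin{equation}
|\ln\mathcal{I}(z,\lambda)-\ln\mathcal{I}(z',\lambda')|\leq\|z-z'\|\|\lambda\|+\|z'\|\|\lambda-\lambda'\|.
\end{equation}
Jacobi's method~\cite{GVL} gives an eigendecomposition with error $2^{-\mathrm{poly}}$ in polynomial time. We may thus replace $z$ and $\lambda^{(j)}$ by rational vectors whose entries are separated by at least $2^{-\mathrm{poly}}$. Then (\ref{HCIZ}) shows that its determinant has modulus at least $2^{-\mathrm{poly}}$, while the entries of the determinant are at most $2^{\mathrm{poly}}$. Rounding the entries to polynomially many bits and computing the rational determinant exactly give the required relative accuracy.

By the Hoffman--Wielandt inequality, the minimum in (\ref{rounding}) is attained at $U\Lambda_{j}U^{H}$ for some $j$, where $U$ is an ordered eigenbasis of $Z_{K}$. We compute $U$ for a matrix within $2^{-\mathrm{poly}}$ of $Z_{K}$ and test all $j$. We then round the first $M$ rows of $\mathrm{diag}(g^{(j)})^{1/2}U^{H}$ to obtain $X$. The term $t^{-1/2}$ in (\ref{rounding}) and the margin in the definition of $\gamma$ absorb the errors.

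\section{Proof of Lemma~\ref{lem_code}}\label{app_code}
We use the following result~\cite[Theorems 1 and 2, Remark 4]{MHU16}. There is a universal constant $c_{0}$ such that, for every binary-input memoryless symmetric channel of capacity $I_{0}$ and every power of two $n$, some polar code of length $n$ has rate at least $I_{0}-c_{0}n^{-1/5}$ and block error probability at most $1/n$ under successive cancellation decoding. Encoding and decoding take $O(n\ln n)$ operations~\cite{Arikan09}.

In every block, multiply the code symbol of layer $k$ by an independent uniform sign $\sigma_{k}$ to obtain $\xi_{k}$, and draw an independent copy of $\omega$. The pairs $(\xi,\omega)$ are then independent over the blocks, have the law in Definition~\ref{def_layer}, and are independent of the messages. Suppose that the preceding layers are supplied correctly. The channel from the code symbol of layer $k$ to $(\sigma_{k},r_{k})$ is memoryless and is symmetric under $\sigma_{k}\mapsto-\sigma_{k}$. Its capacity is $I(\xi_{k};r_{k})$. We use the polar code above for this channel. Successive decoding fails only if some layer fails when given correct preceding layers, which has probability at most $K/n$.

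By Chebyshev's inequality, the total energy exceeds $(1+2\beta)nTP$ with probability at most $\gamma^{2}/(n\beta^{2}P^{2})$. In that case the transmitter sends zeros, and we count an error. Appending $\lceil2\beta n\rceil\leq3\beta n$ silent blocks makes every codeword satisfy the power constraint. Finally, some realization of the signs and of the copies of $\omega$ has an error probability no larger than the average. We store that realization.

\section{Proof of Lemma~\ref{lem_pattern}}\label{app_pattern}
Multiplication of $X$ on the right by a Haar unitary does not decrease $I(X;Y)$~\cite{MH99}. It thus suffices to consider $X^{H}X=U\mathrm{diag}(g)U^{H}$ with a random pattern $g$ independent of $U$ and $\E\sum_{i}g_{i}\leq TP$. For such an input,
\begin{equation}\label{split}
I(X;Y)=I(g;Y)+\E\psi(g).
\end{equation}

\subsection{Information in the Pattern}
Put $\Pi_{0}=T\ln(1+P)$. For $\theta>0$, let $n_{i}=\lfloor\theta^{-1}\ln(1+g_{i})\rfloor$. The sequence $(n_{i})$ is a partition of the integer $n_{0}=\sum_{i\geq1}n_{i}$, and Jensen's inequality gives $\E n_{0}\leq\Pi_{0}/\theta$. The number of partitions of $n_{0}$ is at most $\exp(\pi\sqrt{2n_{0}/3})$~\cite[Ch.~14]{Apostol}. A nonnegative integer variable with mean $x$ has entropy at most $\ln(1+x)+x\ln(1+1/x)\leq2\sqrt{x}$. Hence the entropy of $(n_{i})$ is at most $5\sqrt{\Pi_{0}/\theta}$.

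Given $(n_{i})$ and $U$, compare the output law with that of the pattern whose $i$th entry is $\mathrm{e}^{(n_{i}+1)\theta}-1$ for $i\leq M$. The divergence is $N\sum_{i\leq M}(\mathrm{e}^{-y_{i}}-1+y_{i})$ for some $y_{i}\in[0,\theta]$, and is at most $MN\theta^{2}/2$. Since $U$ is independent of $g$, this bounds $I(g;Y|(n_{i}))$. Choosing $\theta^{5}=\Pi_{0}/(MN)^{2}$ gives
\begin{equation}\label{pattern_info}
I(g;Y)\leq5\sqrt{\Pi_{0}/\theta}+\tfrac{1}{2}MN\theta^{2}=\tfrac{11}{12}T\Delta.
\end{equation}

\subsection{Removal of Large Entries}
Fix $g$. Let $r$ be the number of its entries exceeding $\bar{g}$, and let $g^{-}$ be the pattern obtained by replacing them with zeros and reordering. Let $U_{\mathrm{L}}$ consist of the first $r$ columns of $U$, and put $\Pi=U_{\mathrm{L}}U_{\mathrm{L}}^{H}$. Given $U_{\mathrm{L}}$, the matrix $Y\Pi$ is independent of $(U,Y(I-\Pi))$, and the law of the latter pair does not depend on the $r$ large entries. The chain rule therefore gives
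\begin{equation}\label{remove}
\psi(g)\leq I(U_{\mathrm{L}};Y)+\psi(g^{-}).
\end{equation}

Now put $\theta=\bar{g}^{-1/2}\leq1/3$. The possible values of $U_{\mathrm{L}}$ lie in the operator-norm unit ball of a real space of dimension $2rT$. They therefore contain a $\theta$-net of size at most $(3/\theta)^{2rT}$. Let $U_{\mathrm{L}}'$ be a nearest net point and $\Pi'$ its projection. The matrix $R_{0}=U_{\mathrm{L}}U_{\mathrm{L}}'^{H}+(I-\Pi)(I-\Pi')$ satisfies
\begin{equation}
\|R_{0}-I\|_{\op}=\|(U_{\mathrm{L}}-U_{\mathrm{L}}')U_{\mathrm{L}}'^{H}-\Pi(I-\Pi')\|_{\op}\leq2\theta.
\end{equation}
It maps $U_{\mathrm{L}}'$ to $U_{\mathrm{L}}$ and the kernel of $\Pi'$ into that of $\Pi$. Its unitary polar factor $R$ thus satisfies $RU_{\mathrm{L}}'=U_{\mathrm{L}}$ and $\|R-I\|_{\op}\leq4\theta$. We couple the conditional laws of $U$ given $U_{\mathrm{L}}$ and given $U_{\mathrm{L}}'$ by $U\mapsto R^{H}U$. In an eigenbasis of $\Sigma$, the divergence between the two coupled output laws is
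\begin{equation}
N\sum_{i,k}|R_{ki}|^{2}\Bigl(\frac{1+g_{i}}{1+g_{k}}-1\Bigr)\leq N\sum_{i}(1+g_{i})\sum_{k\neq i}|R_{ki}|^{2}\leq16N\theta^{2}\,\Tr\,\Sigma.
\end{equation}
By convexity of the divergence, this bounds $I(U_{\mathrm{L}};Y|U_{\mathrm{L}}')$. Adding the logarithm of the size of the net yields
\begin{equation}\label{net}
I(U_{\mathrm{L}};Y)\leq rT\ln(9\bar{g})+16N\,\Tr\,\Sigma/\bar{g}.
\end{equation}

We average over $g$, using $\E r\leq TP/\bar{g}$ and $\E\,\Tr\,\Sigma\leq T(1+P)$. Start from an input with $I(X;Y)\geq T(C-\Delta/12)$. Then (\ref{split})--(\ref{net}) show that $\E\psi(g^{-})/T$ is at least the right-hand side of (\ref{two_patterns}). By Carath\'eodory's theorem, the mean energy of $g^{-}$ and $\E\psi(g^{-})$ are reproduced by a mixture of finitely many values of $g^{-}$. Maximizing the mean of $\psi$ over their weights under the energy constraint is a linear program with two constraints. It has a solution with at most two nonzero weights.

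\section{Proof of Lemma~\ref{lem_shrink}}\label{app_shrink}
We first bound an ideal rate for the reference process (\ref{reference}). We then approximate $m$ by fixed shrinkage functions, couple the modulator to the reference process, and combine the three steps. The constants in $O(\cdot)$ and the terms $o(\cdot)$ may depend on $\alpha$, $\gamma$, $\kappa$, $S$, and the accuracy $\zeta$ introduced below. They are uniform in $M$, $N$, and $g$.

\subsection{Ideal Rate}
In the reference process, the law of $B$ given $Z_{1},\ldots,Z_{s}$ is $\mu_{Z_{s}}$. Given $Y$ as well, it is $\mu_{Z_{s}+A}$. Define
\begin{equation}
\rho_{s}^{*}=m(Z_{s-1}+A)-m(Z_{s-1}),\qquad\Omega_{s}^{*}=Z_{s}-Z_{s-1}-hm(Z_{s}),
\end{equation}
\begin{equation}\label{ideal}
\mathcal{R}^{*}=\sum_{s=1}^{S}\E\Bigl[\ip{\Omega_{s}^{*}}{\rho_{s}^{*}}-\frac{h}{2}\|\rho_{s}^{*}\|^{2}\Bigr].
\end{equation}
Since $\Gamma_{s}$ is independent of $(Z_{s-1},Y)$, we have $\E\ip{Z_{s}-Z_{s-1}}{\rho_{s}^{*}}=h\E\ip{m(Z_{s-1}+A)}{\rho_{s}^{*}}$. The $s$th term of (\ref{ideal}) therefore equals
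\begin{equation}
\frac{h}{2}\E\|\rho_{s}^{*}\|^{2}-h\E\ip{m(Z_{s})-m(Z_{s-1})}{\rho_{s}^{*}}.
\end{equation}
The sequence $m(Z_{s})$ is a martingale, so $\sum_{s}\E\|m(Z_{s})-m(Z_{s-1})\|^{2}\leq\|\Lambda\|^{2}\leq T$. Using $2\ip{x}{y}\leq\kappa^{-1/2}\|x\|^{2}+\kappa^{1/2}\|y\|^{2}$, we find
\begin{equation}\label{ideal2}
\mathcal{R}^{*}\geq(1-\sqrt{\kappa})\frac{h}{2}\sum_{s}\E\|\rho_{s}^{*}\|^{2}-\frac{\sqrt{\kappa}}{2}T^{2}.
\end{equation}

Let $\mathcal{E}_{0}(u)$ be the MMSE of $B$ given $uB+\sqrt{u}\,\Gamma$, and let $\mathcal{E}_{1}(u)$ be the MMSE when $Y$ is also given. Both are nonincreasing with values in $[0,T]$, and $\mathcal{E}_{0}(u)\leq T^{2}/u$. By orthogonality, $\E\|\rho_{s}^{*}\|^{2}=(\mathcal{E}_{0}-\mathcal{E}_{1})((s-1)h)$. The derivative in $u$ of the mutual information of a real Gaussian channel is half its MMSE~\cite{GSV05}. Hence
\begin{align}
\frac{h}{2}\sum_{s}\E\|\rho_{s}^{*}\|^{2}+\frac{hT}{2}&\geq\frac{1}{2}\int_{0}^{Sh}(\mathcal{E}_{0}-\mathcal{E}_{1})du\nonumber\\
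&=I(B;Z_{S})-I(B;Z_{S}|Y)=\psi(g)-I(B;Y|Z_{S}).\label{immse}
\end{align}
Let $B'$ be a conditionally independent copy of $B$ given $Z_{S}$, and put $\Sigma'=(I-B')^{-1}$. By (\ref{likelihood}), the two divergences between $p(\cdot|B)$ and $p(\cdot|B')$ sum to $N\ip{B-B'}{\Sigma-\Sigma'}\leq N\gamma^{2}\|B-B'\|^{2}$. Convexity and symmetry give
\begin{equation}\label{tail}
I(B;Y|Z_{S})\leq\E D(p(\cdot|B)\|p(\cdot|B'))\leq N\gamma^{2}\mathcal{E}_{0}(Sh)\leq\frac{\alpha\gamma^{2}T^{2}}{S\kappa}.
\end{equation}
Recall that $\psi(g)\leq\alpha T^{2}\ln\gamma$. By (\ref{ideal2})--(\ref{tail}), we can fix a small $\kappa$ and then a large $S$ such that
\begin{equation}\label{ideal3}
\mathcal{R}^{*}\geq\psi(g)-\epsilon T^{2}/2.
\end{equation}

\subsection{Shrinkage Functions}
Fix $\zeta\in(0,1)$, and let $Z$ be one of $Z_{s}$ and $Z_{s}+A$ for $0\leq s\leq S$. We claim that, for large $T$, there is a deterministic function $f:\mathbb{R}\to[0,1]$, with $O(1)$ linear pieces and Lipschitz constant $O(1/T)$, such that
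\begin{equation}\label{f_approx}
\|m(Z)-f(Z)\|_{L^2}\leq\zeta\sqrt{T}.
\end{equation}
We take these functions as $f_{s}$ and $\tilde{f}_{s}$, respectively.

The map $m$ satisfies $m(UZU^{H})=Um(Z)U^{H}$. If $Z=\mathrm{diag}(z_{i})$, it follows that $m(Z)=\mathrm{diag}(\phi_{i})$ with $\phi_{i}\in[0,1]$, and that $\phi_{i}=\phi_{k}$ whenever $z_{i}=z_{k}$. The derivative of $m$ is the covariance operator of $\mu_{Z}$. Differentiating the relation above at $U=I$ shows that this operator maps the commutator $[G,Z]$ to $[G,m(Z)]$ for every skew-Hermitian $G$. Hence, for $z_{i}\neq z_{k}$, each of the two coordinates of $B$ at position $(i,k)$ has variance $(\phi_{i}-\phi_{k})/(z_{i}-z_{k})$ under $\mu_{Z}$. Thus $\phi_{i}$ is nondecreasing in $z_{i}$, and
\begin{equation}\label{divided}
\sum_{(i,k):z_{i}\neq z_{k}}\frac{|\phi_{i}-\phi_{k}|}{|z_{i}-z_{k}|}\leq\|\Lambda\|^{2}\leq T.
\end{equation}

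Let $1/\theta$ be a large integer. For $l\in\mathbb{Z}$, put $\mathcal{W}_{l}=\{i:|z_{i}-l\theta T|<\theta T\}$. Let $\bar{\phi}_{l}$ be the average of $\phi_{i}$ over $\mathcal{W}_{l}$, or zero if $\mathcal{W}_{l}$ is empty. Let $f_{Z}$ interpolate the points $(l\theta T,\bar{\phi}_{l})$ linearly. Since $f_{Z}(z_{i})$ is a convex combination of those $\bar{\phi}_{l}$ with $i\in\mathcal{W}_{l}$,
\begin{equation}
\sum_{i}|f_{Z}(z_{i})-\phi_{i}|\leq\sum_{l:\mathcal{W}_{l}\neq\emptyset}\frac{1}{|\mathcal{W}_{l}|}\sum_{i,k\in\mathcal{W}_{l}}|\phi_{i}-\phi_{k}|\leq6\sqrt{\theta}\,T.
\end{equation}
To see the last inequality, note that each index lies in at most two windows. By (\ref{divided}), the windows with $|\mathcal{W}_{l}|\geq\sqrt{\theta}\,T$ contribute at most $4\sqrt{\theta}\,T$. Each other window contributes at most $\sqrt{\theta}\,T$ times the oscillation of $\phi$ on it. By monotonicity, these oscillations sum to at most two.

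We now round each $\bar{\phi}_{l}$ to a multiple of $\theta$, and replace it by zero if $|l|>\theta^{-2}$. The replacement affects only eigenvalues with $|z_{i}|>T/\theta$. Since $\E\|Z\|_{1}=O(T^{2})$, their expected number is $O(\theta T)$, with a constant independent of $\theta$ and $\zeta$. All errors are at most one, so their squares obey the same bounds. We can thus fix $\theta$ so that the modified function satisfies $\E\|m(Z)-f_{Z}(Z)\|^{2}\leq\zeta^{2}T/2$. It belongs to a finite family $\mathcal{F}$ of $(\theta T)^{-1}$-Lipschitz functions, whose size depends only on $\theta$.

It remains to remove the dependence of $f_{Z}$ on $Z$. For $f\in\mathcal{F}$, put $\mathcal{L}_{f}=\|B-f(Z)\|^{2}$. By unitary invariance, its law is unchanged if we fix $B=\Lambda$. It is then a locally Lipschitz function of the Gaussian matrices $\Gamma_{1},\ldots,\Gamma_{s}$ and $V$. Since $\mathcal{L}_{f}$ is $2/(\theta\sqrt{T})$-Lipschitz in $Z$, its squared gradient in these matrices is at most a constant times $(sh+\gamma^{2}\|V\|^{2})/(\theta^{2}T)$. The Gaussian Poincar\'e inequality gives $\mathrm{Var}\,\mathcal{L}_{f}=O(T)$. Therefore
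\begin{equation}
\min_{f\in\mathcal{F}}\E\mathcal{L}_{f}\leq\E\mathcal{L}_{f_{Z}}+\sum_{f\in\mathcal{F}}(\mathrm{Var}\,\mathcal{L}_{f})^{1/2}=\E\mathcal{L}_{f_{Z}}+O(\sqrt{T}).
\end{equation}
Since $m(Z)=\E[B|Z]$, subtracting $\E\|B-m(Z)\|^{2}$ from both sides proves (\ref{f_approx}).

\subsection{Coupling}
For the modulator in Definition~\ref{def_shrink}, put $Z_{s}^{-}=U_{s}\Theta_{s}U_{s}^{H}$ and $Z_{s}^{+}=U_{s}\Theta_{s}'U_{s}^{H}$, with $Z_{0}^{\pm}=0$. The pair $(\Theta_{s-1},B_{s-1}^{\circ})$ is a rotated copy of $(Z_{s-1},B)$. Hence both $\Theta_{s}'$ and $\Theta_{s}$ are distributed as the spectrum of $Z_{s}$. Each ordered eigenvalue of $sh\Lambda+\sqrt{sh}\,\Gamma$ is $\sqrt{sh}$-Lipschitz in $\Gamma$, so its variance is at most $sh$. Thus
\begin{equation}\label{reset}
\E\|Z_{s}^{+}-Z_{s}^{-}\|^{2}=\E\|\Theta_{s}'-\Theta_{s}\|^{2}=O(T^{2}).
\end{equation}

Let $\mathcal{K}_{Z}$ be the law of $Z+hB+\sqrt{h}\,\Gamma$ with $B\sim\mu_{Z}$. The reference process moves from $Z_{s}$ according to $\mathcal{K}_{Z_{s}}$, and finally draws $B$ from $\mu_{Z_{S}}$. Given $U_{s}$, $\Theta_{s}$, and the earlier stages, the modulator draws $Z_{s+1}^{+}$ from $\mathcal{K}_{Z_{s}^{-}}$, and finally draws $B(X)$ from $\mu_{Z_{S}^{-}}$. For $s\geq1$ the spectrum of $Z_{s}^{+}$ is almost surely simple, so $Z_{s}^{-}$ is determined by $Z_{s}^{+}$ and $\Theta_{s}$. All these steps commute with unitary conjugation, and hence $B(X)\sim\mu$. Furthermore,
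\begin{align}
D(\mu_{Z}\|\mu_{Z'})&\leq\ip{Z-Z'}{m(Z)-m(Z')}\leq\sqrt{T}\|Z-Z'\|,\\
D(\mathcal{K}_{Z}\|\mathcal{K}_{Z'})&\leq D(\mu_{Z}\|\mu_{Z'})+\frac{\|Z-Z'\|^{2}}{2h}.
\end{align}
The middle expression in the first line is the symmetrized divergence, and the second line follows from data processing. By the chain rule, convexity, and (\ref{reset}), the divergence of the law of $(Z_{1}^{+},\ldots,Z_{S}^{+},B(X))$ from that of $(Z_{1},\ldots,Z_{S},B)$ is $O(T^{3/2})$.

Condition on the last component. In the reference process, the matrices $(Z_{s}-Z_{s-1}-hB)/\sqrt{h}$ are then independent and standard Gaussian. Talagrand's inequality~\cite{Talagrand96} states that a law with divergence $D_{0}$ from a standard Gaussian law can be coupled to it with mean squared distance at most $2D_{0}$. We apply it for each value of $B$, and use the same output $Y$ for both processes. This gives a coupling with $B(X)=B$ and, in view of (\ref{reset}),
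\begin{equation}\label{coupling}
\|Z_{s}^{\pm}-Z_{s}\|_{L^2}=O(T^{5/4}).
\end{equation}

\subsection{Rate of the Layers}
Let $\hat{\rho}_{s}=\sum_{i}r_{s,i}E_{i}$, which differs from (\ref{shrink_output}) by at most one in norm. In particular, $\|\hat{\rho}_{s}\|\leq2\sqrt{T}$. The chain rule gives $\mathcal{R}=\sum_{s,i}I(\ell_{s,i};r_{s,i})$.

Put $\bar{\xi}_{s,i}=\E[\ip{\Xi_{s}}{E_{i}}|\ell_{s,i}]$. Its mean squared error $\sigma_{q}^{2}$ depends only on $q$ and tends to zero as $q\to\infty$. Jensen's inequality gives $\E\exp(y\bar{\xi}_{s,i}-y^{2}/2)\leq1$ for every real $y$. The Donsker--Varadhan inequality therefore yields $I(\ell_{s,i};r_{s,i})\geq\E[\sqrt{h}\,\bar{\xi}_{s,i}r_{s,i}-hr_{s,i}^{2}/2]$. Summing and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{DV}
\mathcal{R}\geq\sum_{s}\E\Bigl[\sqrt{h}\ip{\Xi_{s}}{\hat{\rho}_{s}}-\frac{h}{2}\|\hat{\rho}_{s}\|^{2}\Bigr]-2S\sigma_{q}T^{2}.
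\end{equation}

Put $\rho_{s}=U_{s-1}\hat{\rho}_{s}U_{s-1}^{H}$ and $B_{s}'=U_{s-1}B_{s-1}^{\circ}U_{s-1}^{H}$. By (\ref{product}),
\begin{equation}
\sqrt{h}\ip{\Xi_{s}}{\hat{\rho}_{s}}=\ip{Z_{s}^{+}-Z_{s-1}^{-}-hB_{s}'}{\rho_{s}}.
\end{equation}
Given $(U_{s-1},\Theta_{s-1},Z_{s}^{+})$, Bayes' rule shows that $B_{s}'$ has law $\mu_{Z_{s}^{+}}$. It is also conditionally independent of $Y$, because the later stages depend on $(B_{s-1}^{\circ},\Xi_{s})$ only through $R_{s}$, which the conditioning determines. Since $\rho_{s}$ is a function of $(U_{s-1},\Theta_{s-1},Y)$, we may replace $B_{s}'$ by $m(Z_{s}^{+})$ under the expectation. The sum in (\ref{DV}) thus equals (\ref{ideal}) with $\rho_{s}^{*}$ replaced by $\rho_{s}$, and with $\Omega_{s}^{*}$ replaced by $\Omega_{s}=Z_{s}^{+}-Z_{s-1}^{-}-hm(Z_{s}^{+})$.

The norm $\|m(Z)-f_{s}(Z)\|$ depends only on the spectrum of $Z$, so (\ref{f_approx}) also holds for $Z_{s}^{+}$. Combining (\ref{f_approx}), (\ref{coupling}), and the Lipschitz bounds on $f_{s}$ and $\tilde{f}_{s}$ gives
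\begin{equation}
\|\rho_{s}-\rho_{s}^{*}\|_{L^2}\leq(2\zeta+o(1))\sqrt{T},\qquad
\|\Omega_{s}-\Omega_{s}^{*}\|_{L^2}\leq(2\zeta+o(1))T^{3/2}.
\end{equation}
We also have $\|\rho_{s}^{*}\|\leq\sqrt{T}$ and $\|\Omega_{s}^{*}\|_{L^2}\leq2T^{3/2}$. By the Cauchy--Schwarz inequality,
\begin{equation}
\mathcal{R}\geq\mathcal{R}^{*}-S\bigl(11\zeta+2\sigma_{q}+o(1)\bigr)T^{2}.
\end{equation}
The parameters $\kappa$ and $S$ were fixed in (\ref{ideal3}). Choosing $\zeta$ small, $q$ large, and finally $T_{0}$ large makes the last term at most $\epsilon T^{2}/2$, which proves the lemma.

\end{document}
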